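\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\Sd}{\mathcal S_{\mathrm{diag}}}
\newcommand{\Sf}{\mathcal S_{\mathrm{fix}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{State Space Models Provably Need Depth\\ to Select the Most Important Token}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State space models (SSMs) interleaved with token-wise networks have been proposed as a substitute for attention in dynamic token selection, assuming that the most important token leads the others by a wide margin.
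We determine the cost of selection without this assumption.
The task is to return the value of the highest-scoring of $V$ tokens when its score leads by $\delta$.
One attention head solves it, and so does a nonlinear recurrence with $O(\log\delta^{-1})$ bits.
We prove that for $M$-layer SSMs with input-dependent diagonal transitions, the required memory (state dimension times precision) is $\min\{V,\delta^{-1}\}^{1/M}$, up to a factor $O(M^2\log(V/\delta))$.
For $\delta=1/V$ and polylogarithmic memory, the optimal depth is therefore $\Theta(\log V/\log\log V)$.
Arbitrary non-expansive transitions, including those of DeltaNet, still need depth $\Omega(\log V/(\log\log V)^2)$.
The obstruction persists when the scores are i.i.d.\ uniform on an unknown range.
There the optimal memory exponent of non-selective SSMs is exactly $1/(2^M-1)$, and the optimal depth at polylogarithmic memory is $\Theta(\log\log V)$, with or without diagonal gating.
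\end{abstract}

\section{Introduction}
An attention head can score the tokens of a sequence and return the one with the highest score.
\citet{takakura2023approximation} showed that this ability lets Transformers estimate functions whose relevant coordinates move with the input.
\emph{State space models} (SSMs) replace attention by a recurrence that is affine in the state.
This family includes linear attention \citep{katharopoulos2020}, Mamba \citep{gu2023mamba} and DeltaNet \citep{yang2024delta}.
These models are much cheaper to run, so it matters which uses of attention they can take over.

\citet{nishikawa2025} argued that dynamic token selection is one of them, once the recurrent layers alternate with fully connected networks (FNNs).
Their constructions rely on a margin.
The size bound in their token-selection lemma is polynomial in $1/\delta$, where $\delta$ is the gap between the two highest scores.
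Their regression theorem assumes that the leading gaps do not shrink with the sequence length $V$.
However, among $V$ scores drawn from a uniform distribution, the top gap is of order $1/V$.
Attention handles such a gap by rescaling one weight.
For SSMs, one might hope that a few more layers or input-dependent transitions have the same effect.
We therefore ask:
\begin{center}
\textit{How much depth and memory does an SSM need to select the top token when the margin is small?}
\end{center}

The usual lower-bound methods do not apply to this question.
Any part of the input is summarized by its best token, so there is no storage or communication bottleneck.
The maximum also has constant-depth Boolean circuits.
We show that the task is nevertheless hard for SSMs.
In an affine recurrence, the trace of an important token can be imitated by less important ones, and this can be arranged for many layers at once.

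Our contributions are the following.
\begin{enumerate}
\item We determine the depth--memory tradeoff of token selection for diagonal SSMs with arbitrary input-dependent gates.
With $M$ layers, the exponent of the memory is exactly $1/M$ (Section~\ref{sec:diag}).
\item We prove a lower bound for all non-expansive transition matrices.
At polylogarithmic memory, they save at most a factor $O(\log\log V)$ in depth (Section~\ref{sec:dense}).
\item For i.i.d.\ scores, we find a different sharp exponent, $1/(2^M-1)$, for non-selective SSMs.
With polylogarithmic memory and depth $o(\log\log V)$, both non-selective and diagonal selective SSMs are asymptotically no better than the zero predictor (Section~\ref{sec:regression}).
\end{enumerate}
The lower bounds are unconditional and place no limit on the size of the FNNs.

\paragraph{Other related works.}
Lower bounds for copying and recall \citep{jelassi2024,arora2024} count the bits that a recurrent model must store.
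\citet{zubic2026} obtain a depth hierarchy for SSMs from the communication complexity of pointer chasing.
\citet{merrill2024,merrill2026} give separations that are conditional on conjectures in complexity theory.
\citet{sarrof2024} and \citet{shakerinava2026} study regular languages and group tracking at finite precision.
Separations from nonlinear recurrences on simple retrieval tasks are known for one SSM layer \citep{kozachinskiy2026} and for scalar SSMs \citep{zattra2026}.

The closest lower bounds for the maximum concern a single aggregation step.
\citet{wagstaff2019} treat continuous sum pooling.
\citet{beigel1994} shows that low-degree perceptrons need large weights to find the parity of the highest active position.
\citet{hsu2026} show that one small attention head cannot serve linear readouts of both the minimum and the maximum.
In the other direction, \citet{censor2015} compute the maximum in $O(\log V/\log\log V)$ rounds over an additive channel.
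Our two depth scales parallel the number of passes needed for the \emph{median} of adversarial and randomly ordered streams \citep{guha2009,chakrabarti2008}, although the maximum needs only one pass in that model.

Our proofs adapt several known ideas.
Removing layers one at a time follows the pattern of round elimination \citep{miltersen1998}.
Decoding a letter and undoing it, and separating the norm-preserving part of a contraction, come from the theory of quantum automata \citep{ambainis1998,ambainis2002}.
Our error-squaring step resembles the Solovay--Kitaev recursion \citep{dawson2006}.
The average-case proof uses entropy increments of random walks \citep{kaimanovich1983,benjamini2015} and submodularity of the entropy of sums \citep{madiman2008}.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$.
The symbol $\norm{\cdot}$ denotes the Euclidean norm or the induced operator norm, and $\norm{\cdot}_F$ denotes the Frobenius norm.
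The relations $\lesssim$ and $\gtrsim$ hide absolute constants.

\section{The Definition of Deep Selective SSMs}\label{sec:def}
The input is $X=(x_1,\dots,x_V)$ with $V\ge2$.
Each token $x_t=(s_t,v_t)$ has a score $s_t\in[0,1]$ and a value $v_t\in\{-1,1\}$.

\paragraph{(i) Recurrent layers}
Layer $\ell\in[M]$ has a state $h^\ell_t\in\bC^D$ with $h^\ell_0=0$.
The network $F$ is given by
\begin{equation}\label{eq:model}
h^\ell_t=A^\ell_t(z^{\ell-1}_t)\,h^\ell_{t-1}+b^\ell_t(z^{\ell-1}_t),\qquad
z^\ell_t=(x_t,h^1_{t-1},h^1_t,\dots,h^\ell_{t-1},h^\ell_t),\qquad
F(X)=f(z^M_V)\in\mathbb R .
\end{equation}
A layer thus sees the position, the current token, and the current and previous states of all lower layers.

\paragraph{(ii) Token-wise maps}
The maps $A^\ell_t$, $b^\ell_t$ and $f$ absorb embeddings, FNNs, gates and skip connections.
They are arbitrary measurable maps subject to two conditions, which involve a \emph{precision} $p\ge\log_2V$.
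First, $\norm{A^\ell_t}\le1$ and $\norm{b^\ell_t}\le2^p$ everywhere.
Second, for each fixed token, the maps are $2^p$-Lipschitz in the states.
The distance between two tuples of states is the largest distance between corresponding states.

We denote this class by $\cS(M,D,p)$ and call $Dp$ the \emph{memory} of a layer.
In the subclass $\Sd(M,D,p)$, all transitions $A^\ell_t$ are diagonal.
In the subclass $\Sf(M,D,p)$ of \emph{non-selective} SSMs, the transitions depend only on $\ell$ and $t$, and they need not be diagonal.
The networks of \citet{nishikawa2025} with a full-length window lie in both subclasses (Appendix~\ref{app:arch}).

\begin{remark}\label{rem:p}
The parameter $p$ measures dynamic range, and it has to be counted.
The ratio of the two sums $\sum_te^{\kappa s_t}v_t$ and $\sum_te^{\kappa s_t}$ selects the top token with $D=2$, but it needs $p$ of order $\kappa\approx\delta^{-1}\log V$.
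Online softmax \citep{milakov2018} and xLSTM \citep{beck2024} avoid this range by tracking a running maximum, which is a nonlinear recurrence.
Floating-point addition with a sufficiently wide exponent does the same implicitly.
Our results give the cost of replacing this operation by affine recurrences.
\end{remark}

\section{Synthetic Task: Selecting the Top Token}\label{sec:worst}
Let $0<\delta\le1/2$.
An input is \emph{$\delta$-separated} if some position $t^\ast$ satisfies $s_{t^\ast}\ge s_t+\delta$ for all $t\ne t^\ast$.
The target is $F^\circ(X)=v_{t^\ast}$.
We say that $F$ \emph{solves selection} if $|F(X)-F^\circ(X)|\le1/2$ on all $\delta$-separated inputs.
This is the selection problem of \citet{nishikawa2025} with scalar keys and a constant query.
Throughout, we set
\[
N=\min\{V,\delta^{-1}\}.
\]

A softmax head with logits $\kappa s_t$ has error at most $2Ve^{-\kappa\delta}$, so it solves selection with $\kappa=\delta^{-1}\log(4V)$.
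A nonlinear recurrence solves it by keeping the largest $\lfloor s_t/\delta\rfloor$ seen so far, together with the corresponding value.

\subsection{Diagonal Transitions}\label{sec:diag}
We begin with the class that contains Mamba and linear attention.
\begin{theorem}\label{thm:diag}
Let $M\ge1$.
\begin{enumerate}
\item[(i)] If $F\in\Sd(M,D,p)$ solves selection, then $Dp\gtrsim N^{1/M}/M^2$.
\item[(ii)] Some $F\in\Sd(M,D,p)$ with $D\lesssim N^{1/M}$ and $p\lesssim\log(V/\delta)$ solves selection.
\end{enumerate}
\end{theorem}
Take $\delta=1/V$ and allow memory $\log^cV$ for a constant $c\ge3$.
Then the least depth that solves selection is $\Theta(\log V/\log\log V)$.
At any fixed depth, a polynomial dependence on $1/\delta$, as in \citet{nishikawa2025}, is unavoidable as long as $1/\delta\le V$.

The theorem also limits the conversion of attention into SSMs.
Suppose that $F$ approximates the softmax head above uniformly within $1/4$, and that $\kappa\ge2\log(8V)$.
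Then $F$ solves selection for $\delta=\log(8V)/\kappa$, so its memory is $\gtrsim\min\{V,\kappa/\log V\}^{1/M}/M^2$.
Theorem~\ref{thm:diag} is proved in Appendix~\ref{app:diag}.

\subsection{Non-Diagonal Transitions}\label{sec:dense}
Non-commuting transitions let an SSM solve $\mathsf{NC}^1$-hard problems at constant depth \citep{merrill2026}.
For token selection, they help very little.
\begin{theorem}\label{thm:dense}
Suppose that $F\in\cS(M,D,p)$ solves selection, and let $S=2DMp$. Then
\[
\log N\lesssim M\cdot\log S\cdot\log\Bigl(2+\frac{Mp}{\log S}\Bigr).
\]
In particular, the following statements hold for each constant $c$.
\begin{enumerate}
\item[(i)] If $Dp\le\log^cN$, then $M=\Omega(\log N/(\log\log N)^2)$.
\item[(ii)] If $p\le c\log N$, then $S\ge N^{\Omega(1/(M\log2M))}$.
\end{enumerate}
\end{theorem}
For example, a DeltaNet of constant depth and logarithmic precision needs a state of size $V^{\Omega(1)}$ when $\delta=1/V$.
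The proof is given in Appendix~\ref{app:dense}.

\subsection{Unimportant Tokens Can Hide Important Ones}\label{sec:key}
We now explain where the lower bounds come from.
Consider $K$ consecutive positions, each of which is off or on.
Position $j$ acts on the state by a map $g_j(0)$ or $g_j(1)$.
A word $\xi\in\{0,1\}^K$ then acts by $g(\xi)=g_K(\xi_K)\circ\dots\circ g_1(\xi_1)$.

\begin{definition}\label{def:hidden}
Fix a priority order on $[K]$ and a distance between maps.
An index $i$ is \emph{$\epsilon$-hidden} if there are words $\xi,\xi'$ such that $\xi_i=0$, $\xi'_i=1$, both words vanish at all indices of higher priority than $i$, and $g(\xi)$ and $g(\xi')$ are within distance $\epsilon$.
Otherwise, $i$ is \emph{$\epsilon$-exposed}.
\end{definition}

\begin{lemma}[Few indices are exposed]\label{lem:key}
Let the $g_j(0),g_j(1)$ be affine maps of $\bC^D$ with diagonal linear parts of norm at most $1$.
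Suppose that every composition over consecutive indices has an offset of norm at most $\tau$, where $\tau\ge1$.
Use the distance $\sup_{\norm h\le\tau}\norm{g(h)-g'(h)}$, and give earlier indices higher priority.
Then, for $0<\epsilon\le1/2$, the number of $\epsilon$-exposed indices is $\lesssim D\log(K\tau/\epsilon)$.
\end{lemma}

We prove this in Appendix~\ref{app:key}.
To use it, cut the input into blocks of length $K\gg Dp$.
Some index is hidden in most blocks.
Each such block can switch its token at that index on or off without the first layer remembering which.
The blocks then act as the tokens of a shorter selection problem, for which the first layer is useless.
Ranking the positions in digit-reversed order allows this step to be repeated for every layer.

\section{Regression with Random Scores}\label{sec:regression}
The hard inputs of Section~\ref{sec:worst} depend on the network.
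We now show that a simple fixed distribution is also hard.

\subsection{Problem setting}
Draw $\theta$ uniformly from $[0,1]$.
Given $\theta$, draw the scores $s_1,\dots,s_V$ independently and uniformly from $[0,e^{\theta-1}]$.
The values are independent uniform signs.
The scale of the scores thus varies between sequences and is not given to the model.
We denote the law of $X$ by $\cD_V$.
The target $F^\circ(X)$ is again the value of the highest-scoring token, and the risk is
\[
\cR(F)=\bE_{X\sim\cD_V}\bigl(F(X)-F^\circ(X)\bigr)^2 .
\]
The zero predictor has risk $1$.
The input is $\delta$-separated with probability at least $1-eV\delta$.
Hence one softmax head attains risk $\epsilon$ with $\kappa$ polynomial in $V/\epsilon$.

\subsection{Approximation and Estimation Limits of SSMs}
\begin{theorem}\label{thm:avg}
Let $M\ge1$ and $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] If $F\in\Sf(M,D,p)$ and $\cR(F)\le1-\epsilon$, then $Dp\gtrsim\epsilon^4M^{-5}\,V^{1/(2^M-1)}$.
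\item[(ii)] If $F\in\Sd(M,D,p)$ and $\cR(F)\le1-\epsilon$, then $Dp\gtrsim\epsilon^4M^{-5}\,V^{1/(4^M-1)}$.
\item[(iii)] If $V\ge2(16M/\epsilon)^2$, then some $F\in\cS(M,D,p)$, all of whose transitions are the identity, satisfies
\[
\cR(F)\le\epsilon,\qquad D\lesssim(M/\epsilon)^3\,V^{1/(2^M-1)},\qquad p\lesssim\log V .
\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:avg}.
For non-selective SSMs with $1,2,3,\dots$ layers, the optimal memory is $V,V^{1/3},V^{1/7},\dots$, up to a logarithmic factor.
Now fix a target risk in $(0,1)$ and allow memory $\log^cV$ with $c\ge2$.
The least depth is $(1+o(1))\log_2\log V$ for non-selective SSMs.
For diagonal selective SSMs, it lies between $(\frac12-o(1))\log_2\log V$ and $(1+o(1))\log_2\log V$.

The lower bounds hold for every network in the class, so they hold for every estimator with values in the class and for every sample size.
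Our target sorts the tokens by importance and reads one coordinate of the top token, which is the form of target studied by \citet{takakura2023approximation} and \citet{nishikawa2025}.
For well-separated importance, the latter paper states that constant depth and size polylogarithmic in $V$ reach any fixed accuracy.
Without separation, such networks have risk $1-o(1)$.

\section{Conclusion}
Selecting the most important token takes one attention head or one small nonlinear recurrence.
We showed that SSMs need either polynomial memory or a growing number of layers for it.
We found the exact exponent of this tradeoff for diagonal SSMs in the worst case and for non-selective SSMs on i.i.d.\ scores.
The comparison between SSMs and Transformers in token selection therefore depends on the margin.

\paragraph{Limitations and future work}
For non-diagonal transitions, our depth bounds differ by a factor $\log\log V$.
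Transitions that are not Euclidean contractions are not covered.
For random scores, we do not know the exact exponent for diagonal selective SSMs, and we have no lower bound for non-diagonal selective SSMs.
Our constructions use explicit token-wise maps, but we do not count the parameters of FNNs that implement them, and we do not study training.

\newpage
\appendix
\begin{center}{\bf\LARGE Appendix}\end{center}

\section{Relation to Existing Architectures}\label{app:arch}
Consider a network of \citet{nishikawa2025} with $M$ convolution layers, $D$ channels, FNNs of depth $L$ and width $W$, and weights bounded by $B\ge1$.
Assume that its window covers the input.
Each channel has a filter $c_1\cos(\omega_1j)+c_2\sin(\omega_2j)$.
Its output equals $c_1\operatorname{Re}h+c_2\operatorname{Im}h'$ for two states $h,h'$ with multipliers $e^{\mathrm i\omega_1},e^{\mathrm i\omega_2}$.
The token-wise maps have Lipschitz constants and values at zero of size $(2BWD)^{O(L)}$.
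Therefore all states and offsets that occur have norm $(2BWDV)^{O(ML)}$.
Projecting each $b^\ell_t$ onto a ball of this radius does not change the output.
The network thus lies in both $\Sf(M,2D,p)$ and $\Sd(M,2D,p)$ with $p\lesssim ML\log(2BWDV)$.
By Theorem~\ref{thm:diag}, it can solve selection only if
\[
DL\log(2BWDV)\gtrsim\min\{V,\delta^{-1}\}^{1/M}/M^3 .
\]

Mamba and linear attention have diagonal transitions with entries in $[0,1]$.
DeltaNet multiplies a matrix state by $I-\beta kk^\top$ with $\norm k\le1$ and $\beta\in[0,2]$, which is non-expansive in the Frobenius norm.
In these cases, $D$ counts the state entries of all heads in a layer.
Normalizations are token-wise maps, and a lower bound on their denominators enters $p$ logarithmically.
A short convolution of width $w$ can be implemented by $w-1$ extra layers with zero transitions, each of which provides one step of delay.

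\section{Auxiliary Lemmas}\label{app:aux}
Fix $F\in\cS(M,D,p)$ and put
\[
\Lambda=2^p\ge V\ge2,\qquad \eta=\Lambda^{-10M}.
\]
We repeatedly use the standard volume bound: a ball of radius $\tau$ in a real normed space of dimension $q$ can be partitioned into at most $(1+4\tau/\rho)^q$ sets of diameter at most $\rho$.

A \emph{segment of depth $m$} on an interval $\{t_0+1,\dots,t_1\}$ consists of tokens at these positions and states $h^\ell_t$ for $\ell\le m$ and $t_0\le t\le t_1$.
We require that each update in \eqref{eq:model}, evaluated on these states, holds up to an error of norm at most $\eta$.

\begin{lemma}[Stability]\label{lem:stab}
Let a segment of depth $M$ on $[V]$ have tokens $X$, zero initial states, and final tuple $\tilde z^M_V$.
Then $|f(\tilde z^M_V)-F(X)|\le\Lambda^{-3}$.
\end{lemma}
\begin{proof}
Let $\tilde h^\ell_t$ be the states of the segment and $h^\ell_t$ the exact states, so that $\norm{h^\ell_t}\le V\Lambda\le\Lambda^2$.
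Let $e_\ell$ be the largest value of $\norm{\tilde h^k_t-h^k_t}$ over all $t$ and all $k\le\ell$, with $e_0=0$.
Subtracting the two updates gives
\[
\norm{\tilde h^\ell_t-h^\ell_t}\le\norm{\tilde h^\ell_{t-1}-h^\ell_{t-1}}+(\Lambda^3+\Lambda)e_{\ell-1}+\eta .
\]
Summing over $t$, we get $e_\ell\le2\Lambda^4e_{\ell-1}+\Lambda\eta$, and hence $e_\ell\le\Lambda^{6\ell}\eta$.
The outputs differ by at most $\Lambda^{6M+1}\eta\le\Lambda^{-3}$.
\end{proof}

A \emph{system of depth $m$} consists of the following data:
\begin{itemize}
\item a partition of $[V']$, for some $V'\le V$, into consecutive intervals called \emph{cells};
\item states of the first $m$ layers at every cell boundary, equal to zero at time $0$;
\item for each cell $c$, a nonempty set $\Sigma_c$ of segments of depth $m$ on $c$ that have these boundary states.
\end{itemize}
Any choice of one segment per cell concatenates to a segment on $[V']$.
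We call the positions after $V'$ the \emph{tail}.

If $m<M$, a segment $\sigma$ determines $z^m_t$ on its cell.
It therefore determines the composition $g_\sigma(h)=A_\sigma h+b_\sigma$ of the exact updates of layer $m+1$ over that cell.
We have $\norm{A_\sigma}\le1$ and $\norm{b_\sigma}\le\Lambda^2$, and concatenation of segments corresponds to composition of maps.
We use the distance
\[
d(g,g')=\sup_{\norm h\le\Lambda^2}\norm{g(h)-g'(h)} .
\]

\begin{lemma}[Removing a layer]\label{lem:freeze}
Consider a system of depth $m$.
\begin{enumerate}
\item[(i)] Suppose that $m<M$ and that $d(g_\sigma,g_{\sigma'})\le\eta$ for all $c$ and all $\sigma,\sigma'\in\Sigma_c$.
Then states of layer $m+1$ can be added to all segments so that they form a system of depth $m+1$.
\item[(ii)] Suppose that $m=M$ and $V'<V$, and fix the tokens of the tail.
Then there is a number $\bar F$ such that $|F(X)-\bar F|\le\Lambda^{-3}$ for the input $X$ formed by any choice of segments.
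\end{enumerate}
\end{lemma}
\begin{proof}
(i) Pick $\bar\sigma_c\in\Sigma_c$, and set $\bar h_0=0$ and $\bar h_c=g_{\bar\sigma_c}(\bar h_{c-1})$.
Then $\norm{\bar h_c}\le\Lambda^2$.
On each $\sigma\in\Sigma_c$, run layer $m+1$ exactly from $\bar h_{c-1}$ and replace its last state by $\bar h_c$.
This introduces one error, of norm at most $\eta$.

(ii) Run all layers exactly on the tail, starting from the last boundary states.
Since $V'<V$, the final tuple does not depend on the chosen segments.
Apply Lemma~\ref{lem:stab}.
\end{proof}

\begin{remark}\label{rem:lattice}
In our constructions all states have integer entries, so we specify a token-wise map $\psi$ only on the reachable state tuples $k$.
For each token, extend it by $\sum_k\psi(k)\max\{0,1-2\operatorname{dist}(\cdot,k)\}$.
At most one term is nonzero at any point.
The extension is bounded by $\sup\norm\psi$, is $2\sup\norm\psi$-Lipschitz, and preserves diagonality.
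Transitions that depend only on the position need no extension.
\end{remark}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
For $0<\rho<1$ and $a\in\bC$ with $|a|\le1$, let $\lambda(a)$ be the principal logarithm of $a$ if $|a|\ge\rho$, and let $\lambda(a)=\log\rho$ otherwise.
For any $a_1,\dots,a_k$ in the unit disc, we have $|\prod_ja_j-\exp\sum_j\lambda(a_j)|\le2\rho$.
Indeed, either the two numbers are equal or both have modulus at most $\rho$.
Since $\exp$ is $1$-Lipschitz on the left half-plane, it follows that
\begin{equation}\label{eq:log}
\Bigl|\prod_ja_j-\prod_ja'_j\Bigr|\le4\rho+\Bigl|\sum_j\lambda(a_j)-\sum_j\lambda(a'_j)\Bigr| .
\end{equation}
We apply $\lambda$ to a diagonal matrix entry by entry along its diagonal.

Take $\rho=\epsilon/(16\tau)$, and let $A_j(\xi_j)$ be the linear part of $g_j(\xi_j)$.
To a word $\xi$ we attach the vector $\sum_j\lambda(A_j(\xi_j))$ and the offset of $g(\xi)$.
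Each coordinate of the first has modulus at most $K(\log\rho^{-1}+\pi)$, and the second has norm at most $\tau$.
By the volume bound, the words fall into $(K\tau/\epsilon)^{O(D)}$ classes with the following property.
Within a class, the first vectors differ by at most $\rho$ in each coordinate, and the offsets differ by at most $\rho$ in norm.

Let $E$ be the set of exposed indices.
It suffices to show that the $2^{|E|}$ words supported on $E$ lie in different classes.
Suppose that two of them, $\xi\ne\xi'$, lie in the same class, and let $i\in E$ be the first index at which they differ.
Let $b_0$ be the offset of their common prefix before $i$.
Let $h\mapsto Ah+b$ and $h\mapsto A'h+b'$ be the maps of their suffixes starting at $i$.

The common prefix cancels in the sums of logarithms, so \eqref{eq:log} gives $\norm{A-A'}\le5\rho$.
The total offsets are $Ab_0+b$ and $A'b_0+b'$, so $\norm{b-b'}\le\rho+5\rho\tau$.
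Now replace the common prefix by zeros.
The new prefix maps the ball of radius $\tau$ into the ball of radius $2\tau$.
The maps of the two new words are therefore within distance $10\rho\tau+\rho+5\rho\tau\le\epsilon$.
These words vanish before $i$ and differ at $i$.
Hence $i$ is hidden, which contradicts $i\in E$. \qed

\section{Proof of Theorem~\ref{thm:diag}}\label{app:diag}
\subsection{Preparation: The elimination scheme}\label{app:scheme}
The following construction is also used for Theorem~\ref{thm:dense}.
Fix positive integers $K_1,\dots,K_R$ with $n=K_1\cdots K_R\le N/2$, and a priority order on each $[K_r]$.
Write each position $t\in[n]$ as
\[
t=1+\sum_{r=1}^R(t_r-1)K_1\cdots K_{r-1},\qquad t_r\in[K_r].
\]
Order the positions lexicographically by the priorities of $(t_1,\dots,t_R)$, comparing the fastest digit $t_1$ first.
Let $\pi(t)\in[n]$ be the rank of $t$, where larger ranks mean higher priority.
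Position $t$ is \emph{on} if it carries the token $(2\delta\pi(t),1)$ and \emph{off} if it carries $(0,1)$.
These scores lie in $[0,1]$.

After step $r$ we will have digits $i_1,\dots,i_r$ and a system on $[n]$.
Its cells have length $K_1\cdots K_r$, and each cell has two segments $\sigma_c(0),\sigma_c(1)$, which may coincide.
The \emph{leader} of a cell is its unique position with $(t_1,\dots,t_r)=(i_1,\dots,i_r)$.
We maintain the following invariant.
\begin{itemize}
\item[$(\ast)$] The leader is off in $\sigma_c(0)$.
In both segments, every other position that is on has $(t_1,\dots,t_r)$ of lower lexicographic priority than $(i_1,\dots,i_r)$.
\end{itemize}
A cell is \emph{dead} if its leader is also off in $\sigma_c(1)$.
Initially the depth is $0$, the cells are single positions with their off and on tokens, and no cell is dead.

\paragraph{Step $r$.}
Group the cells into blocks of $K_r$ consecutive cells.
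Apply Definition~\ref{def:hidden} to the maps attached to the segments in each block.
The distance and the tolerance are specified in each application.
We require that
\begin{equation}\label{eq:few}
\text{every block has fewer than $K_r/R$ exposed indices.}
\end{equation}
Let $\phi$ be the current fraction of dead cells.
By averaging, there is an $i_r\in[K_r]$ such that the blocks in which index $i_r$ is exposed or cell $i_r$ is dead form a fraction less than $\phi+1/R$.

The blocks become the new cells.
If $i_r$ is hidden in a block, its new segments are the concatenations given by the words $\xi$ and $\xi'$ of Definition~\ref{def:hidden}.
Otherwise, both are the concatenation given by the zero word.
In either case, the maps of the two new segments are within the tolerance.

The invariant is preserved.
An on position that was not an old leader already has lower priority in its first $r-1$ digits.
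An old leader that is on belongs to a cell with letter $1$, so its digit $t_r$ equals $i_r$ or has lower priority.
The new leader is off in the first segment, because that segment has letter $0$ at index $i_r$.
The new fraction of dead cells is less than $\phi+1/R$.
Between steps we may apply Lemma~\ref{lem:freeze}(i), which changes no tokens.

\begin{lemma}\label{lem:scheme}
If \eqref{eq:few} holds in all $R$ steps and the final system has depth $M$, then $F$ does not solve selection.
\end{lemma}
\begin{proof}
One cell remains, and the fraction of dead cells is less than $1$.
Its leader $t^\ast$ is thus off in one segment and on in the other.
By $(\ast)$, all other scores in both segments are at most $2\delta(\pi(t^\ast)-1)$.
The tail is nonempty because $n\le V/2$.
Fill it with tokens $(0,1)$, except for the last token $((2\pi(t^\ast)-1)\delta,-1)$.
Both resulting inputs are $\delta$-separated, and their targets are $-1$ and $1$.
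By Lemma~\ref{lem:freeze}(ii), the two outputs differ by at most $2\Lambda^{-3}\le1/4$.
\end{proof}

\subsection{Proof of the lower bound}
Take $R=M$ and $K_r=K=\lfloor(N/2)^{1/M}\rfloor\ge N^{1/M}/4$, and give earlier indices higher priority.
In each step, use the maps $g_\sigma$, the distance $d$ and the tolerance $\eta$.
After each step, Lemma~\ref{lem:freeze}(i) raises the depth by one.
We apply Lemma~\ref{lem:key} with $\tau=\Lambda^2$.
Since $K\le\Lambda$, every block has at most $CDMp$ exposed indices, for an absolute constant $C$.
If $K>CDM^2p$, then \eqref{eq:few} holds in every step, and $F$ fails by Lemma~\ref{lem:scheme}.
Therefore $Dp\gtrsim N^{1/M}/M^2$. \qed

\subsection{Proof of the upper bound}
We implement two classical algorithms, radix selection and a tournament.
Let $D=\lceil(2N)^{1/M}\rceil$ and $k_t=\lfloor s_t/\delta\rfloor$.
On a $\delta$-separated input, $t^\ast$ is the unique maximizer of $k_t$.

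\paragraph{The case $N=\delta^{-1}$.}
Write $k_t$ with $M$ digits in base $D$, most significant first, and let $m_t=\max_{u\le t}k_u$.
Consider the tokens $u\le t$ such that $k_u$ agrees with $m_t$ in the first $\ell-1$ digits and has $\ell$-th digit $j$.
Coordinate $j$ of $h^\ell_t$ will hold the value of the latest such token, or $0$ if there is none.
The highest nonzero coordinate then gives the $\ell$-th digit of $m_t$.

By induction, layer $\ell$ can read the first $\ell-1$ digits of $m_{t-1}$ and $m_t$ from $z^{\ell-1}_t$.
If these prefixes differ, no earlier token has the new prefix, and the layer multiplies its state by zero.
Next, if $k_t$ has the same prefix as $m_t$, the layer overwrites with $v_t$ the coordinate given by the $\ell$-th digit of $k_t$.
Together these operations form one affine update with a diagonal $0/1$ transition.
The output is the content of the highest nonzero coordinate of $h^M_V$.

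\paragraph{The case $N=V$.}
Encode token $t$ by the positive integer $w_t=2k_t+(v_t+3)/2$.
Layer $\ell$ divides time into blocks of length $D^\ell$, each made of $D$ sub-blocks.
At the start of a block, it clears its state.
At every position, it overwrites the coordinate of the current sub-block with the largest entry of $h^{\ell-1}_t$, or with $w_t$ if $\ell=1$.
By induction, the largest entry of $h^\ell_t$ is the maximum of $w$ over the current block up to time $t$.
Since $D^M\ge V$, the largest entry of $h^M_V$ is $w_{t^\ast}$, and its parity gives $v_{t^\ast}$.

In both cases, Remark~\ref{rem:lattice} gives $p\lesssim\log(V/\delta)$. \qed

\section{Proof of Theorem~\ref{thm:dense}}\label{app:dense}
\subsection{Preparation: Products of contractions}
Logarithms do not linearize non-commuting products.
Instead, we first make the two products of each cell moderately close, and then repeatedly square the error.
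In the next two lemmas, the maps $G_j(0),G_j(1)$ are complex $q\times q$ matrices of norm at most $1$, and the distance is the operator norm.

\begin{lemma}[Coarse hiding]\label{lem:coarse}
Give later indices higher priority, and let $0<\epsilon\le1/2$.
The number of $\epsilon$-exposed indices is $\lesssim q^3\epsilon^{-2}\log(q/\epsilon)$.
\end{lemma}
\begin{proof}
Let $k$ be the least integer with $2^k>(1+12\sqrt q/\epsilon)^{2q^2}$, and let $m=\lfloor9q/\epsilon^2\rfloor+1$.
Suppose that at least $km$ indices are exposed.
Cut an initial part of $[K]$ into $m$ consecutive intervals, each containing $k$ exposed indices.
We choose letters one interval at a time.
Let $P$ be the product over the letters chosen so far, starting from $P=I$.
We claim that some word $\zeta$ on the next interval satisfies
\begin{equation}\label{eq:drop}
\norm{G(\zeta)P}_F^2<\norm P_F^2-\epsilon^2/9 .
\end{equation}
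Since $\norm I_F^2=q$, this cannot happen $m$ times, so the claim proves the lemma.

Assume that no word satisfies \eqref{eq:drop}.
Consider the $2^k$ words supported on the exposed indices of the interval.
By the volume bound, two of them, $\zeta\ne\zeta'$, satisfy $\norm{G(\zeta)P-G(\zeta')P}_F\le\epsilon/3$.
Let $i$ be the last index at which they differ, which is exposed.
Write $G(\zeta)P=QY$ and $G(\zeta')P=QY'$, where $Q$ is the product over their common letters after $i$.
We have $0\preceq I-Q^\ast Q\preceq I$ and $\norm Y_F\le\norm P_F$.
Therefore
\[
\norm{Y-Q^\ast QY}_F^2\le\operatorname{tr}\bigl(Y^\ast(I-Q^\ast Q)Y\bigr)=\norm Y_F^2-\norm{QY}_F^2\le\epsilon^2/9,
\]
and the same holds for $Y'$.
Also $\norm{Q^\ast QY-Q^\ast QY'}_F\le\epsilon/3$, so $\norm{Y-Y'}_F\le\epsilon$.
Keep the letters of the two words up to $i$, including those in earlier intervals, and set all later letters to zero.
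This multiplies $Y$ and $Y'$ by the same contraction.
Hence $i$ is $\epsilon$-hidden, a contradiction.
\end{proof}

\begin{lemma}[Squaring the error]\label{lem:square}
Suppose that $\norm{G_j(1)-G_j(0)}\le\epsilon\le1/K$ for all $j\in[K]$, where $\epsilon>0$.
For any priority order, at most $2q^2\log_2(1+4K/\epsilon)$ indices are $3K^2\epsilon^2$-exposed.
\end{lemma}
\begin{proof}
Expanding the product around the zero word gives matrices $L_j$ with $\norm{L_j}\le\epsilon$ such that
\[
\Bigl\lVert G(\xi)-G(0)-\sum_j\xi_jL_j\Bigr\rVert\le(1+\epsilon)^K-1-K\epsilon\le K^2\epsilon^2 .
\]
Suppose that more indices are exposed than claimed.
By the volume bound, two distinct words supported on exposed indices have linear terms within $\epsilon^2$ of each other.
Remove their common ones, which preserves the difference of the linear terms.
The two products are now within $3K^2\epsilon^2$.
The index of highest priority in the union of the two supports is then hidden, a contradiction.
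\end{proof}

\subsection{Proof of the theorem}
Let $q=D+1$.
To a segment $\sigma$ of length $T$ we attach the matrix
\[
G_\sigma=(1+1/V)^{-T}\begin{pmatrix}A_\sigma&\Lambda^{-2}b_\sigma\\0&1\end{pmatrix}.
\]
These matrices multiply under concatenation.
For $T=1$, the norm is at most $(1+1/\Lambda)/(1+1/V)\le1$, so all of them are contractions.
For two segments on the same cell, applying the matrices to the vector $(h,\Lambda^2)$ gives
\[
d(g_\sigma,g_{\sigma'})\le\sqrt2\,e\Lambda^2\norm{G_\sigma-G_{\sigma'}}\le\Lambda^4\norm{G_\sigma-G_{\sigma'}} .
\]
Thus Lemma~\ref{lem:freeze}(i) applies once the two matrices of every cell are within $\Lambda^{-14M}$.

Let $K=\lceil S^{c_0}\rceil$ for a large absolute constant $c_0$.
Let $J\ge0$ be the least integer with $K^{2^J}\ge\Lambda^{14M}$, and put $\epsilon_j=K^{-2^j}/(3K^2)$.
Then $\epsilon_{j+1}=3K^2\epsilon_j^2$ and $\epsilon_J\le\Lambda^{-14M}$.
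We run the scheme of Appendix~\ref{app:scheme} with the matrices $G_\sigma$, giving later indices higher priority.
For each layer we do the following:
\begin{enumerate}
\item one step with block size $K^8$ and tolerance $\epsilon_0$;
\item $J$ steps with block size $K$ and tolerances $\epsilon_1,\dots,\epsilon_J$;
\item one application of Lemma~\ref{lem:freeze}(i).
\end{enumerate}

The number of steps is $R=M(J+1)\lesssim S^2$, and $q\le S$.
By Lemma~\ref{lem:coarse}, a step of the first kind has $\lesssim S^3K^6\log K$ exposed indices per block.
For $j<J$ we have $\log\epsilon_j^{-1}\lesssim Mp+\log K$.
By Lemma~\ref{lem:square}, a step of the second kind thus has $\lesssim S^2(S+\log K)$ exposed indices per block.
Since $S\ge2$, condition \eqref{eq:few} holds in all steps when $c_0$ is large enough.

If $K^{(8+J)M}\le N/2$, then $F$ fails by Lemma~\ref{lem:scheme}.
Therefore $\log(N/2)<M(8+J)\log K$.
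The main inequality follows from $8+J\lesssim\log(2+Mp/\log S)$.

For (i), we may assume $M\le\log N$, and then both logarithmic factors are $O(\log\log N)$.
For (ii), the number $y=\log N/\log S$ satisfies $y\lesssim M\log(2+cMy)$, which implies $y=O(M\log2M)$. \qed

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
We describe tokens by $(y,v)$ with $y=1+\log s$.
Let $P_\theta$ be the law under which $\theta-y$ is a standard exponential variable and $v$ is an independent uniform sign.
Under $\cD_n$, the parameter $\theta$ is uniform on $[0,1]$ and the $n$ tokens are i.i.d.\ from $P_\theta$.
We use two properties.
First, $P_\theta$ conditioned on $y\le\alpha$ equals $P_\alpha$ for $\alpha\le\theta$.
Second, if $y$ is the largest of $K$ independent draws from $P_\theta$, then $K(\theta-y)$ is a standard exponential variable.

\subsection{Preparation: Hiding a sum}
A \emph{random system} with $n$ cells is given by a random variable $\omega$ that determines
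\begin{itemize}
\item a system on these cells, together with the tokens of its tail;
\item for each cell $c$, a probability kernel from tokens to $\Sigma_c$.
\end{itemize}
It generates a labeled input $(X,Y)$ as follows.
Draw $W=(w_1,\dots,w_n)\sim\cD_n$ independently of $\omega$, and set $Y=F^\circ(W)$.
Draw the segments $\sigma_c$ independently from the kernels at $w_c$.
The input $X$ consists of their tokens followed by the tail.

The \emph{defect} is the total variation distance between the law of $(X,Y)$ and the law of $(X,F^\circ(X))$ under $\cD_V$.
We start from the system of depth $0$ whose $V$ cells are the single positions and whose kernels return their argument.
Its defect is zero.

\begin{lemma}\label{lem:sum}
Consider a random system with $n$ cells.
Let $1\le n'<n$ and $K=\lfloor(n-1)/n'\rfloor$, and group the first $Kn'$ cells into $n'$ blocks of $K$ cells.
For each $\omega$, let $\varphi_c$ map $\Sigma_c$ into a fixed lattice.
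Suppose that each block sum $Z_b=\sum_{c\in b}\varphi_c(\sigma_c)$ has at most $e^H$ possible values.

Then there is a random system of the same depth with a nonempty tail, whose cells are the blocks and whose segments are concatenations of old segments, such that $Z_b$ is constant on the segment set of each new cell $b$.
Its defect exceeds the old defect by at most
\[
\frac1{n'}+\frac{n'}K+\sqrt{\frac{3Hn'}K}.
\]
\end{lemma}
\begin{proof}
Write $\theta=(i+\theta')/K$, where $i\in\{0,\dots,K-1\}$ and $\theta'\in[0,1]$ are independent and uniform.
Call a token of $W$ \emph{fresh} if $y>i/K$.
If block $b$ has a fresh token, let $u_b=(Ky-i,v)$, where $(y,v)$ is its top token.
Otherwise, let $u_b=\emptyset$.

Given $i$, the sequence $(u_b)$ is distributed as a sample $W'\sim\cD_{n'}$ in which tokens with $y\le0$ are replaced by $\emptyset$.
Given $i$, $\theta'$ and $(u_b)$, the blocks are independent, and the law of block $b$ depends only on $(i,u_b)$.
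Indeed, if $u_b=\emptyset$, its tokens are i.i.d.\ from $P_{i/K}$.
Otherwise, its top token $(y,v)$ sits at a uniform position and the others are i.i.d.\ from $P_y$.
We now modify the experiment twice.

\paragraph{Passing to the shorter sequence.}
Draw $\omega$, $i$ and $W'\sim\cD_{n'}$ independently, and obtain $(u_b)$ from $W'$.
Draw each block from its law given $(i,u_b)$.
The number of leftover cells is $n-Kn'\in[n']$, and we draw their tokens from $P_{i/K}$.
Draw the segments from the old kernels, and use the label $F^\circ(W')$.

This can be coupled with the original experiment so that both give the same $(X,Y)$, unless an original leftover token is fresh or all $u_b$ equal $\emptyset$.
These events have probabilities at most $n'/K$ and $\int_0^1e^{-n'\theta'}\,d\theta'\le1/n'$.

\paragraph{Making the sums independent of $W'$.}
Given $(\omega,i)$, let $Q_{b,u}$ be the law of $Z_b$ when $u_b=u$.
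Let $\bar Q_b$ be its law when the tokens of the block are i.i.d.\ from $P_{(i+1)/K}$, which corresponds to $\theta'=1$.
In the experiment above, we may first draw $Z_b\sim Q_{b,u_b}$ and then draw the segments of the block conditionally on $Z_b$.
We now draw $Z_b\sim\bar Q_b$ instead and keep the second stage.
If $Q_{b,u_b}(Z_b)=0$, we use the conditional law of the segments under $P_{(i+1)/K}$.

The result is a random system of the required form.
Its new variable consists of $\omega$, $i$, the sums $(Z_b)$ and the leftover segments, whose tokens join the tail.
This variable is independent of $W'$.
By Pinsker's inequality, the modification costs at most
$(\frac12\sum_b\bE\,\KL(Q_{b,u_b}\Vert\bar Q_b))^{1/2}$ in total variation.
It remains to prove that, for each fixed $\omega$ and $b$,
\begin{equation}\label{eq:kl}
\bE\,\KL(Q_{b,u_b}\Vert\bar Q_b)\le2eH/K .
\end{equation}

Let $H_j\in[0,H]$ be the entropy of $Z_b$ when the tokens are i.i.d.\ from $P_{j/K}$.
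Fix $i$ and number the cells of the block by $[K]$.
For $T\subseteq[K]$, let $\psi(T)$ be the entropy of $\sum_{c\in T}\varphi_c$ under $P_{i/K}$.
For $c\notin T$, independence gives
\[
\psi(T\cup\{c\})-\psi(T)=I\Bigl(\varphi_c\,;\,\varphi_c+\sum_{c'\in T}\varphi_{c'}\Bigr).
\]
By data processing, this does not increase as $T$ grows.
Adding the elements of $T$ in increasing order, we obtain
\begin{equation}\label{eq:submod}
\psi(T)\ge\sum_{c\in T}\bigl(\psi([c])-\psi([c-1])\bigr).
\end{equation}

Now draw the tokens from $P_{(i+1)/K}$, and let $T$ be the set of cells whose tokens are not fresh.
Each cell lies in $T$ with probability $e^{-1/K}$.
Condition on $T$ and on the tokens and segments outside $T$.
This determines $u_b$, while the tokens in $T$ are i.i.d.\ from $P_{i/K}$.
The conditional entropy of $Z_b$ given $u_b$ is therefore at least $\bE\psi(T)$.
By \eqref{eq:submod}, $\bE\psi(T)\ge e^{-1/K}H_i\ge H_i-H/K$.
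Hence, under $P_{(i+1)/K}$,
\[
\bE\,\KL(Q_{b,u_b}\Vert\bar Q_b)=I(u_b;Z_b)\le H_{i+1}-H_i+H/K .
\]
The right-hand side telescopes, and its average over $i$ is at most $2H/K$.

Finally, for a general $\theta'$, we have $u_b=\emptyset$ with probability $e^{-\theta'}$, and otherwise its first coordinate has density $e^{y-\theta'}$ on $(0,\theta']$.
This law is at most $e$ times the law for $\theta'=1$.
Since the divergence is nonnegative, \eqref{eq:kl} follows.
\end{proof}

\subsection{Proof of the lower bounds}
We may assume $D\le V$, since otherwise the bounds are trivial.
Let $\rho=\Lambda^{-20M}$.
Rounding means rounding to the lattice $\rho(\mathbb Z+\mathrm i\mathbb Z)^D$.
Its error is at most $\rho$ per coordinate and at most $\rho\Lambda$ in norm.
We remove each layer as follows.

\paragraph{Fixing the transitions.}
We first arrange that any two segments of a cell satisfy
\begin{equation}\label{eq:close}
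\norm{A_\sigma-A_{\sigma'}}\le4\rho\Lambda .
\end{equation}
For $F\in\Sf$, these matrices are already equal.
For $F\in\Sd$, apply Lemma~\ref{lem:sum} with $\varphi_c(\sigma)$ equal to the rounding of $\lambda(A_\sigma)$, where $\lambda$ is defined in Appendix~\ref{app:key}.
In a new cell, the unrounded sums differ by at most $2\rho V$ per coordinate.
Then \eqref{eq:log} gives \eqref{eq:close}.

\paragraph{Fixing the offsets.}
Choose a reference segment in each cell, by sampling it at a fixed token and adding it to $\omega$.
Within a block, let $\bar A_{>c}$ be the product of the reference transitions of the cells after $c$.
Apply Lemma~\ref{lem:sum} with $\varphi_c(\sigma)$ equal to the rounding of $\bar A_{>c}b_\sigma$.

By \eqref{eq:close}, every product of actual transitions over consecutive cells is within $4\rho\Lambda^2$ of the reference product.
The offset of a block is thus within $V\cdot4\rho\Lambda^2\cdot\Lambda^2+V\rho\Lambda\le5\rho\Lambda^5$ of $Z_b$.
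Two segments of a new cell therefore satisfy
\[
d(g_\sigma,g_{\sigma'})\le8\rho\Lambda^4+10\rho\Lambda^5\le\eta .
\]
Lemma~\ref{lem:freeze}(i) raises the depth by one without changing the defect.

\paragraph{Finishing the proof.}
We reach depth $M$ after $R$ applications of Lemma~\ref{lem:sum}, where $R=M$ in case (i) and $R=2M$ in case (ii).
Each coordinate of each sum has $\Lambda^{O(M)}$ possible values, so a common $H$ with $1\le H\lesssim DMp$ works in all applications.
Put
\[
a=\lceil16R/\epsilon\rceil,\qquad \Gamma=\lceil3H\rceil a^2,\qquad n_R=a,\qquad n_{r-1}=2\Gamma n_r^2 .
\]
Suppose that $V\ge n_0$.
Use $n'=n_r$ in the $r$-th application.
Then $n'\ge a$ and $K\ge\Gamma n'$, so the defect grows by at most $3/a$.
The final defect is at most $3\epsilon/16$.

Clip $F$ to $[-1,1]$, which keeps it in its class and does not increase its risk.
In the final system, Lemma~\ref{lem:freeze}(ii) shows that $F(X)$ is within $\Lambda^{-3}\le1/a\le\epsilon/16$ of a function of $\omega$.
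The label $Y$ is a uniform sign independent of $\omega$.
Hence, under $\cD_V$,
\[
\bE[F(X)F^\circ(X)]\le\frac\epsilon{16}+2\cdot\frac{3\epsilon}{16}<\frac\epsilon2 .
\]
This gives $\cR(F)\ge1-2\,\bE[F(X)F^\circ(X)]>1-\epsilon$, contrary to the assumption.
Therefore
\[
V<n_0=(2\Gamma)^{2^R-1}a^{2^R}\le(2\Gamma a^2)^{2^R-1}.
\]
Since $2\Gamma a^2\lesssim DM^5p/\epsilon^4$, both (i) and (ii) follow. \qed

\subsection{Proof of the upper bound}
Let $\gamma=\epsilon/(16M)$ and $T=\lfloor\gamma V\rfloor$, so that $T\ge\gamma V/2\ge1/\gamma$.
Put $G=V^{1/(2^M-1)}$, $\Gamma=21/\gamma$ and $D'=\lceil\Gamma G\rceil$.
The first $M-1$ layers locate $\theta$, and the last layer reads the top token.
Layer $\ell<M$ writes only at the positions $(\ell-1)T+1,\dots,\ell T$, and it keeps its state afterwards.

\paragraph{Locating $\theta$.}
Suppose that the lower layers have produced an interval $[\alpha,\alpha+w]\subseteq[0,1]$ that contains $\theta$.
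Initially this interval is $[0,1]$.
Let $\beta=\max\{w/D',1/(\gamma T)\}\le1$ and $\alpha_j=\alpha+j\beta$ for $j=-1,\dots,D'$.
The layer counts the number $N_j$ of its $T$ tokens with $y>\alpha_j$.
Given $\theta$, these tokens are independent of the interval.

Let $j^\ast\ge0$ be the largest index with $\alpha_{j^\ast}\le\theta$.
Then $N_j=0$ for $j>j^\ast$, and $N_{j^\ast-1}=0$ with probability at most $e^{-T\beta}\le\gamma$.
For $j\in\{j^\ast-1,j^\ast\}$, the count $N_j$ is binomial with success probability $q_j(\theta)=1-e^{-(\theta-\alpha_j)}\le2\beta$.
By Chebyshev's inequality, each of these two counts satisfies
\[
|N_j/T-q_j(\theta)|\le\Delta,\qquad\text{where }\Delta=\sqrt{2\beta/(\gamma T)},
\]
with probability at least $1-\gamma$.

Let $j$ be the largest index with $N_j>0$.
The new interval is
\[
\bigl\{\vartheta\in[\alpha_j,\alpha_j+2\beta]\cap[0,1]\ :\ |N_j/T-q_j(\vartheta)|\le\Delta\bigr\}.
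\]
If it is undefined or empty, we use $\{0\}$.
It contains $\theta$ with probability at least $1-3\gamma$.
Since $q_j'\ge e^{-2}$ on this range, its length $w'$ is at most $2e^2\Delta$.
Hence
\[
Tw'\le21\sqrt{T\beta/\gamma}\le\Gamma\sqrt{\max\{Tw/D',1\}} .
\]
By induction, the length $w_\ell$ after $\ell$ layers satisfies $Tw_\ell\le\Gamma G^{2^{M-\ell}-1}$.
In particular, $Tw_{M-1}\le\Gamma G$.

\paragraph{Reading the top token.}
Let $[\alpha,\alpha+w]$ be the final interval.
Cover $[\alpha-1/(\gamma V),\alpha+w]$ by disjoint bins of length $\gamma/V$.
The number of bins is $\lesssim Vw/\gamma+\gamma^{-2}\lesssim G/\gamma^3$.
At each position $t>(M-1)T$, layer $M$ adds $v_t$ to the coordinate of the bin that contains $y_t$, if there is one.
The output is the sign of the highest nonzero coordinate, or $0$ if all coordinates vanish.

The output equals $F^\circ(X)$ whenever the following four events occur.
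\begin{itemize}
\item The final interval contains $\theta$. This fails with probability at most $3(M-1)\gamma$.
\item The top token comes after position $(M-1)T$. This fails with probability at most $(M-1)\gamma$.
\item The largest $y$ is at least $\theta-1/(\gamma V)$. This fails with probability $e^{-1/\gamma}\le\gamma$.
\item The largest $y$ leads the second by more than $\gamma/V$. This gap is exponential with rate $V-1$, so the event fails with probability at most $\gamma$.
\end{itemize}
The total failure probability is at most $4M\gamma$, so $\cR(F)\le16M\gamma=\epsilon$.
All transitions are the identity, all states are integer vectors, and $D\lesssim G/\gamma^3$ is polynomial in $V$.
Remark~\ref{rem:lattice} gives $p\lesssim\log V$. \qed

\end{document}
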